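# The exact minimax separation radius in sparse signal detection

Claude

*Autonomous unpublished manuscript*

Let $Y$ be a Gaussian vector of $\mathbb R^n$ with mean $f$ and covariance $\sigma^2I_n$. We study the smallest Euclidean norm at which all signals with at most $k$ non-zero coordinates can be told apart from $0$ with error probabilities $\alpha$ and $\delta$. Its order of magnitude is known, and we determine its exact value. For $n$ large enough and every $k$ from $1$ up to an explicit fraction $\kappa^*-o(1)$ of $n$, the prior used for the lower bound of Baraud (2002) is exactly least favourable, and its likelihood ratio test is the unique minimax test. The fraction $\kappa^*$ cannot be increased. It is about $0.116$ when $\alpha=\delta=5\%$. Between $\kappa^*$ and $1/3$, the resulting lower bound is off by an exponentially small amount.

*Keywords:* least favourable prior; minimax hypothesis testing; reflection principle; separation radius; sparse signal

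## 1. Introduction

Suppose that we observe

$$Y_i=f_i+\sigma\varepsilon_i,\qquad i=1,\dots,n,$$

where $\sigma>0$ is known and the $\varepsilon_i$ are independent standard Gaussian variables. Write $P_f$ for the law of $Y$, and $\mathcal F$ for the set of $f\in\mathbb R^n$ with at most $k$ non-zero coordinates. Further observations known to have mean zero would affect no likelihood ratio and none of our results.

Fix $\alpha,\delta>0$ with $\alpha+\delta<1$. The separation radius of a test $\phi$ with values in $\{0,1\}$ and the minimax separation radius are

$$\rho(\phi)=\inf\Big\{r>0:\sup_{f\in\mathcal F,\ \|f\|\ge r}P_f[\phi=0]\le\delta\Big\},\qquad \rho(\mathcal F)=\inf_{\phi:\ P_0[\phi=1]\le\alpha}\rho(\phi).$$

Theorem 1 of Baraud (2002) can be written as

$$\rho^2(\mathcal F)\ge k\operatorname{arcosh}\Big(1+\mathcal L\frac n{k^2}\Big)\sigma^2,\qquad \mathcal L=\ln\big(1+4(1-\alpha-\delta)^2\big).\tag{1}$$

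Its proof puts the uniform prior on the *flat* signals of a given amplitude, that is, those with exactly $k$ non-zero coordinates, all of that absolute value.

Baraud conjectured that (1) has the right order, and Collier *et al.* (2017) proved it. Abdalla *et al.* (2026) recover this order from a general geometric functional, and Kim (2026) studies the dependence on $\alpha$ and $\delta$ when $k=n$. These results hold up to multiplicative constants.

Sharp asymptotics are known when the non-zero coordinates have a common amplitude, or are bounded below by one. See Ingster (1997), Ingster and Suslina (2002), Donoho and Jin (2004) and Mukherjee and Sen (2020). The monograph of Ingster and Suslina (2003) also treats alternatives defined by $\ell_p$-norms. Under an amplitude constraint, flat signals are the hardest ones by monotonicity. Under the constraint $\|f\|\ge r$, the energy may be spread unevenly and that argument is not available.

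We turn the lower bound into an equality. We show that $\rho(\mathcal F)$ equals the critical radius of one explicit problem with two simple hypotheses, with neither an unspecified constant nor a remainder term. We also find the sharp range of $k/n$ in which this is true. To our knowledge, the exact value was previously available only for $k=1$ and $k=n$, where it follows from invariance.

The difficulty is to prove that the likelihood ratio test is least powerful at flat signals. The closest results are those of Hall *et al.* (1980) and Pinelis (2014), which give this conclusion for statistics that are Schur-convex in $(Y_1^2,\dots,Y_n^2)$. From Pinelis we borrow the idea of rotating two coordinates and folding the plane by the symmetries of the square. Our statistic is not Schur-convex in this sense when $k\ge2$, and the conclusion turns out to be false for large $k/n$. The rotation produces terms of both signs, and our work consists in comparing them.

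Section 2 contains the main results, and Section 3 evaluates the radius. The proofs occupy Sections 4 and 5.

We denote by $\Phi$ the standard Gaussian distribution function and set

$$q_\alpha=\Phi^{-1}(1-\alpha),\qquad u=q_\alpha+q_\delta>0,$$

so that $\delta=\Phi(q_\alpha-u)$. The letters $c,C$ stand for positive constants whose values may change. They may depend on $\alpha$, $\delta$ and other fixed parameters, but never on $n$, $k$, $f$ or the observations.

## 2. Detecting a sparse signal

### 2.1. The likelihood ratio test

Let $\theta$ be uniformly distributed over the flat signals of amplitude $\mu>0$. Set

$$L_\mu(y)=\mathrm E\big[e^{\langle\theta,y\rangle-k\mu^2/2}\big]=e^{-k\mu^2/2}\binom nk^{-1}\sum_{|m|=k}\ \prod_{j\in m}\cosh(\mu y_j),\tag{2}$$

where $m$ runs over subsets of $\{1,\dots,n\}$. The sum is an elementary symmetric polynomial, so it can be computed in $O(nk)$ operations. Define $t_\mu$ and $b(\mu)$ by

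$$P[L_\mu(\varepsilon)>t_\mu]=\alpha,\qquad b(\mu)=\mathrm E\big[L_\mu(\varepsilon)\mathbf 1\{L_\mu(\varepsilon)\le t_\mu\}\big].$$

By symmetry, the test $\mathbf 1\{L_\mu(Y/\sigma)>t_\mu\}$ has error of the second kind $b(\mu)$ at each flat signal of amplitude $\sigma\mu$.

### 2.2. Lower bound

**Proposition 1.** *For all $1\le k\le n$, the equation $b(\mu)=\delta$ has a unique solution $\lambda$. Setting $\rho^*=\lambda\sqrt k$, we have $\rho(\mathcal F)\ge\sigma\rho^*$.*

**Proof.** Take $\sigma=1$. By the Neyman–Pearson lemma, $b(\mu)$ is the smallest average error of a level-$\alpha$ test over the flat signals of amplitude $\mu$. Since $P_f$ is continuous in $f$ in total variation, $b$ is continuous and $b(0+)=1-\alpha$. Clearly $b(+\infty)=0$.

The non-empty sections of $\{L_\mu\le t_\mu\}$ parallel to an axis are bounded symmetric intervals. Hence

$$P_f[L_\mu(Y)\le t_\mu]\ \text{ is strictly decreasing in each }|f_j|.\tag{3}$$

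It follows that $b$ is strictly decreasing. Finally, if $\mu<\lambda$, every level-$\alpha$ test has error at least $b(\mu)>\delta$ at some flat signal of norm $\mu\sqrt k$. □

Baraud's proof of (1) bounds $b$ from below, so $(\sigma\rho^*)^2$ is at least the right-hand side of (1).

### 2.3. Optimality of the lower bound

Let

$$\phi^*=\mathbf 1\{L_\lambda(Y/\sigma)>t_\lambda\},$$

and let $\kappa^*=\kappa^*(\alpha,\delta)$ be the solution of

$$\kappa\Big(\cosh\big(u\sqrt{2/\kappa}\big)-1\Big)=e^{u^2}-1.\tag{4}$$

The series of $\cosh$ shows that the left-hand side decreases strictly from $+\infty$ to $u^2$ on $]0,+\infty[$, so $\kappa^*$ is well defined. We shall see that $\kappa^*<1/3$.

**Theorem 1.** (i) *Let $\kappa<\kappa^*$. There exists $n_0=n_0(\alpha,\delta,\kappa)$ such that, for all $n\ge n_0$, $1\le k\le\kappa n$ and $\sigma>0$,*

$$\rho(\mathcal F)=\rho(\phi^*)=\sigma\rho^*.$$

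*Up to null sets, $\phi^*$ is the only level-$\alpha$ test with this radius. Among the $f\in\mathcal F$ with $\|f\|\ge\sigma\rho^*$, its error equals $\delta$ at the flat signals of amplitude $\sigma\lambda$ and is strictly smaller at all the others.*

(ii) *Let $\kappa>\kappa^*$. There exists $n_0=n_0(\alpha,\delta,\kappa)$ such that $\rho(\mathcal F)>\sigma\rho^*$ for all $n\ge n_0$ and $\kappa n\le k\le n$.*

The same $n_0$ serves for all $k$ in (i). In particular, there is a constant $c(\alpha,\delta)>0$ such that the equality holds for every pair $(k,n)$ with $1\le k\le c(\alpha,\delta)n$.

The threshold has a simple interpretation. When $k/n$ crosses $\kappa^*$, a signal with all its energy on one coordinate becomes harder for $\phi^*$ than a flat signal. Such a signal is easily detected by other means, and this leads to the next result.

**Theorem 2.** *Let $\kappa<1/3$. There exist $c>0$ and $n_0$, depending only on $\alpha,\delta,\kappa$, such that for all $n\ge n_0$ and $1\le k\le\kappa n$,*

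$$\sigma\rho^*\le\rho(\mathcal F)\le\big(1+e^{-c\sqrt n}\big)\sigma\rho^*.$$

We do not compute $n_0$, and we do not identify the exact minimax test beyond $\kappa^*$.

## 3. Explicit values of the radius

The following corollary covers all values of $k$.

**Corollary 1.** *Let $n\to\infty$.*

(i) *For each $\gamma>1/4$, uniformly over $n^\gamma\le k\le n$,*

$$\rho^2(\mathcal F)=k\operatorname{arcosh}\Big(1+\big(u^2+o(1)\big)\frac n{k^2}\Big)\sigma^2.$$

(ii) *If $\limsup\ln k/\ln n\le1/4$, then*

$$\rho^2(\mathcal F)=(2+o(1))\,k\big(\sqrt{\ln n}-\sqrt{\ln k}\big)^2\sigma^2.$$

In the range (i), the bound (1) thus has the right form, but $\mathcal L$ must be replaced by $u^2$. For $\alpha=\delta=5\%$, these numbers are about $1.44$ and $10.82$. When $k=n^{o(1)}$, the bound (1) is asymptotically half the true value.

The limit theorems for the flat prior behind this corollary are of a known type (Ingster 1997; Ingster and Suslina 2002; 2003), and (ii) corresponds to the detection boundary in Donoho and Jin (2004). We include short proofs. Theorem 1 transfers them to the whole of $\mathcal F$.

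## 4. Proof of Theorems 1 and 2 and Corollary 1

From now on $\sigma=1$. We write

$$\rho=\rho^*,\quad L=L_\lambda,\quad \ell=\ln L,\quad\tau=\ln t_\lambda,\quad\beta(f)=P_f[\ell(Y)\le\tau],\quad \mathcal S=\{f\in\mathcal F:\|f\|=\rho\}.$$

By (2), $\ell$ is convex, invariant under permutations and sign changes, and increasing in each $|y_j|$.

We work along an arbitrary sequence of pairs $(k,n)$ with $n\to\infty$, and inequalities are asserted for $n$ large enough. This yields the stated uniformity in $k$ and allows us to pass to subsequences.

### 4.1. Preliminary results

We use two inequalities for a Gaussian law $P$, non-empty convex sets $A,B$ and $x\in[0,1]$. Both have the form

$$\psi\big(P(xA+(1-x)B)\big)\ge x\psi(P(A))+(1-x)\psi(P(B)).$$

This holds with $\psi=\ln$ (Prékopa 1973) and with $\psi=\Phi^{-1}$ (Ehrhard 1983).

We also use the following bound from Baraud (2002, (26)–(27)). If $m,m'$ are independent uniform subsets of $\{1,\dots,n\}$ of cardinality $k$, then

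$$\mathrm E\big[(1+x)^{|m\cap m'|}\big]\le(1+kx/n)^k,\qquad x\ge0.\tag{5}$$

The core of the paper is the next proposition, which is proved in Section 5.

**Proposition 2.** *Suppose that $k<n$ and that $w=w_n>0$ satisfies*

$$\limsup\frac{2k}{n-k}(1+w)<1.\tag{6}$$

*Then, for $n$ large enough, $\beta(f)<\delta$ for every non-flat $f\in\mathcal S$ with $\lambda\|f\|_\infty\le w$.*

We start with some rough bounds. Set $h=\sqrt{2\ln(n/k)}$.

**Lemma 1.**

(a) *$u^2\le\rho^2\le\rho^2(\mathcal F)\le(u+o(1))\sqrt{2n}$, and $\ln\delta\le\tau\le\ln(1/\alpha)$.*

(b) *If $k\le n^{3/4}$, then $\lambda\le h+C$. In all cases, $u/\sqrt n\le\lambda\le2\sqrt{\ln n}$.*

(c) *$P_0[\ell(Y)\le\tau-v]\le\Phi(q_\alpha-cv)$ for all $v\ge0$.*

**Proof.** (a) The Neyman–Pearson lemma for a single flat signal gives $\delta\ge\Phi(q_\alpha-\rho)$, that is, $\rho\ge u$. The upper bound comes from the $\chi^2$ test. Its power increases with $\|f\|$, and $(\|Y\|^2-n)/\sqrt{2n}$ converges in law to $\mathcal N(x,1)$ when $\|f\|^2=x\sqrt{2n}$. Finally, $\delta=b(\lambda)\le t_\lambda$, and $\alpha\le1/t_\lambda$ by Markov's inequality.

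(b) Let $k\le n^{3/4}$, and reject when at least $k/2$ of the $|Y_j|$ exceed $h$. By Markov's inequality, this test has level at most $4(n/k)\Phi(-h)=O(1/h)$, and its error at a flat signal of amplitude $h+C$ is at most $2\Phi(-C)$. Thus $b(h+C)\le\delta$ for a suitable $C$. The remaining claims follow from (a).

(c) By Ehrhard's inequality and the convexity of $\ell$, the function $x\mapsto\Phi^{-1}(P_0[\ell(Y)\le x])$ is concave. It equals $q_\alpha$ at $\tau$. By Markov's inequality it is at least $q_{\alpha/2}$ at $\ln(2/\alpha)$, and $0<\ln(2/\alpha)-\tau\le\ln(2/(\alpha\delta))$. Its slopes to the left of $\tau$ are therefore bounded below by a positive constant. □

This use of Ehrhard's inequality for lower tails follows Paouris and Valettas (2018).

**Lemma 2.** *Suppose that $k\ge n^\gamma$ with $\gamma>1/4$. Then $k^2(\cosh\lambda^2-1)/n\to u^2$. Moreover, $\ell(\varepsilon)$ converges in law to $\mathcal N(-u^2/2,u^2)$ and $\tau\to uq_\alpha-u^2/2$.*

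**Proof.** Consider any amplitudes $\mu$ such that $v_n^2=k^2(\cosh\mu^2-1)/n\to v^2$, with $v>0$. The variables $\eta_j=e^{-\mu^2/2}\cosh(\mu\varepsilon_j)-1$ are centred, with variance $\cosh\mu^2-1$. Put $\xi_j=k\eta_j/n$ and $\tilde L=\prod_j(1+\xi_j)$. Since $L_\mu=L_\mu(\varepsilon)$ is the average over $m$ of $\prod_{j\in m}(1+\eta_j)$, inequality (5) and direct computation give

$$\mathrm E[L_\mu^2]\le(1+v_n^2/k)^k=\mathrm E[L_\mu\tilde L],\qquad \mathrm E[\tilde L^2]=(1+v_n^2/n)^n.$$

Hence $\mathrm E[(L_\mu-\tilde L)^2]\to0$.

Choose $q>2$ with $(q-1)/(2q)<\gamma$. If $\mu\le1$, then $\mathrm E|\eta_1|^q\le C\mu^{2q}$, so $n\mathrm E|\xi_1|^q\le Cn^{1-q/2}$. If $\mu>1$, then $e^{\mu^2}\le Cn/k^2$ and $\mathrm E|\eta_1|^q\le Ce^{q(q-1)\mu^2/2}$, so

$$n\mathrm E|\xi_1|^q\le C\big(n^{(q-1)/2}k^{-q}\big)^{q-2}\to0.$$

Lyapunov's condition therefore holds. Thus $\sum\xi_j$ converges in law to $\mathcal N(0,v^2)$, while $\max|\xi_j|\to0$ and $\sum\xi_j^2\to v^2$ in probability. Expanding the logarithm, we see that $\ln\tilde L$, and hence $\ln L_\mu$, converges in law to $\mathcal N(-v^2/2,v^2)$.

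Consequently $\ln t_\mu\to vq_\alpha-v^2/2$ and, by bounded convergence, $b(\mu)\to\Phi(q_\alpha-v)$. Taking $v$ on either side of $u$ and using the monotonicity of $b$ proves the first claim. The others follow by taking $\mu=\lambda$. □

**Lemma 3.** *Suppose that $k/n\to\kappa\in\,]0,1]$. Set $H(x)=\ln(1+\kappa(\cosh x-1))$ and $X=u\sqrt{2/\kappa}$. Then $\lambda\rho\to X$ and, uniformly over $f\in\mathcal S$,*

$$\beta(f)=\Phi\Big(q_\alpha-\frac1u\sum_{j=1}^nH(\lambda f_j)\Big)+o(1).$$

**Proof.** Lemma 2 gives $\lambda^4\sim2u^2n/k^2$. Hence $\lambda^4=O(1/n)$ and $\lambda\rho\to X$.

Let $\theta$ be as in (2) with $\mu=\lambda$, and put $\Psi(y)=\mathrm E[e^{\langle y,\theta\rangle}]$. Let $e_i$ be the $i$th elementary symmetric polynomial of the numbers $\cosh(\lambda y_j)-1$. Then $\Psi(y)=\sum_i\pi_ie_i$, where $\pi_i$ is the probability that the support of $\theta$ contains $i$ given indices. We have $\pi_i\to\kappa^i$ for each $i$, and $e_i\le C^i/i!$ when $\lambda\|y\|$ is bounded. Uniformly over such $y$, the quantity $\Psi(y)$ is therefore bounded and

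$$\Psi(y)=\exp\Big(\sum_jH(\lambda y_j)\Big)+o(1).\tag{7}$$

Take any sequence $f\in\mathcal S$. Since $H(0)=H'(0)=0$, on bounded sets we have

$$|H(x+x')-H(x)-H(x')-H'(x)x'|\le C|x|x'^2.$$

Apply this with $x=\lambda f_j$ and $x'=\lambda\theta_j$. The remainders sum to $O(\lambda^4\sqrt n)=o(1)$, and $\sum_jH'(\lambda f_j)\lambda\theta_j$ is centred with variance $O(\lambda^4)$. By (7), the bounded random variable $Z=\Psi(f+\theta)-\Psi(f)\Psi(\theta)$ tends to $0$ in probability. Integrating first over $\varepsilon$ in (2), we obtain

$$\mathrm E\big[(L(f+\varepsilon)-\Psi(f)L(\varepsilon))^2\big]=\mathrm E\big[(e^{\langle f,\theta\rangle}-\Psi(f))Z\big]\le\big(\Psi(2f)\,\mathrm E[Z^2]\big)^{1/2}\to0.$$

The result now follows from Lemma 2 and (7). □

**Lemma 4.** *We have $\kappa^*<1/3$. If $\kappa>\kappa^*$, then $H(X)<u^2$. If $0<\kappa<\kappa^*$, there exists $X'>X$ such that $H(x)>\kappa x^2/2$ on $]0,X']$.*

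**Proof.** The difference $H(x)-\kappa x^2/2$ has the sign of

$$\Delta(x)=1+\kappa(\cosh x-1)-e^{\kappa x^2/2}=\sum_{i\ge2}\frac{\kappa x^{2i}}{(2i)!}\Big(1-\prod_{j=1}^{i-1}(2j+1)\kappa\Big).$$

Since $\kappa X^2/2=u^2$, equation (4) shows that $\Delta(X)$ has the sign of $\kappa^*-\kappa$. This gives the second claim. For $\kappa\ge1/3$ the series is negative, which gives the first.

For $\kappa<1/3$, the coefficients are positive up to some index $i_0$ and non-positive afterwards. Thus $\Delta(x)/x^{2i_0}$ is non-increasing, and the last claim follows by continuity. □

### 4.2. Proof of Theorem 1

We may assume that $k/n$ converges, and we now call its limit $\kappa$.

Suppose that $\kappa<\kappa^*$. We show that $\beta(f)<\delta$ for all non-flat $f\in\mathcal S$. If $\kappa=0$, apply Proposition 2 with $w=\lambda\rho$. Condition (6) holds because $\lambda\rho=\rho^2/\sqrt k\le C\sqrt{n/k}$.

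If $\kappa>0$, then $\kappa<1/3$, so (6) holds for some constant $w\in\,]0,X[$. Proposition 2 covers the signals with $\lambda\|f\|_\infty\le w$. For the others, Lemma 4 gives

$$\sum_jH(\lambda f_j)\ge\frac{\kappa\lambda^2\rho^2}2+\min_{w\le x\le X'}\Big(H(x)-\frac{\kappa x^2}2\Big)\ge u^2+c,$$

and then $\beta(f)<\delta$ by Lemma 3. Together with (3) and Proposition 1, this proves (i), apart from uniqueness.

For a level-$\alpha$ test $\phi$, let $\bar\beta(\phi)$ be its average error over the flat signals of amplitude $\lambda$. Then

$$\mathrm E_0\big[|\phi^*-\phi|\,|L-t_\lambda|\big]=\mathrm E_0\big[(\phi^*-\phi)(L-t_\lambda)\big]\le\bar\beta(\phi)-\delta.\tag{8}$$

If $\rho(\phi)=\rho$, continuity in $f$ gives $\bar\beta(\phi)\le\delta$. Hence $\phi=\phi^*$ almost everywhere.

Now suppose that $\kappa>\kappa^*$. For $f=(\rho,0,\dots,0)$, Lemmas 3 and 4 give $\beta(f)>\delta$ when $n$ is large. Fix such an $n$, and suppose that level-$\alpha$ tests $\phi_i$ satisfy $\rho(\phi_i)\to\rho$. By continuity in total variation, $\limsup_iP_{f'}[\phi_i=0]\le\delta$ for every $f'\in\mathcal S$. By (8), $\phi_i\to\phi^*$ in $P_0$-probability, and so in $P_f$-probability. This gives $\beta(f)\le\delta$, a contradiction, and (ii) follows. □

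### 4.3. Proof of Theorem 2

By Theorem 1 we may assume that $\kappa^*n/2\le k\le\kappa n$, so that $\lambda^2\le C/\sqrt n$. Fix $w>0$ satisfying (6), and consider the convex set

$$A=\{y:\ell(y)\le\tau,\ \lambda\|y\|_\infty\le w/2\}.$$

We have $P[\lambda\|\varepsilon\|_\infty>w/2]\le\zeta$ for some $\zeta=e^{-c\sqrt n}$. Hence $P_0(A^c)\le\alpha+\zeta$.

Moreover, $P_f(A)\le\delta$ for all $f\in\mathcal S$. This follows from Proposition 2 if $\lambda\|f\|_\infty\le w$, and otherwise $P_f(A)\le\zeta$. Since $f\mapsto P_f(A)$ is log-concave, for $x\ge0$ and $f\in\mathcal S$ we get

$$P_{(1+x)f}(A)\le\frac{P_f(A)^{1+x}}{P_0(A)^x}\le\delta e^{-cx}.$$

It remains to correct the level. Let $N=\lfloor\alpha/\zeta\rfloor$. Partition $\mathbb R^n$ into $N$ sets according to which interval $[(i-1)/N,i/N[$ contains the fractional part of $y_1$. Each set has probability at most $2/N$ under every $P_f$, and one of them, say $B$, satisfies $P_0(A^c\cap B)\ge P_0(A^c)/N$.

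The test rejecting on $A^c\setminus B$ has level at most $(\alpha+\zeta)(1-1/N)\le\alpha$. Its error at $(1+x)f$ is at most $\delta e^{-cx}+2/N$, which is at most $\delta$ for all $x\ge C\zeta$. □

### 4.4. Proof of Corollary 1

For $k\le\kappa^*n/2$, part (i) follows from Theorem 1 and Lemma 2. For larger $k$, Lemma 2 gives $\rho^2\sim u\sqrt{2n}$. Then $\rho^2(\mathcal F)\sim u\sqrt{2n}$ by Lemma 1(a), which is equivalent to (i) in this range.

For (ii), assume that $\ln k/\ln n\to\gamma\le1/4$. Put $T=\sqrt{2\ln n}$. By Theorem 1, it suffices to prove that $\lambda/T\to1-\sqrt\gamma$. Fix $x>0$, and let $\mu=xT$ and $p_n=P[|\mu+\varepsilon_1|>T]$. For $x<1$ we have $kp_n=n^{\gamma-(1-x)^2+o(1)}$.

If $x>1-\sqrt\gamma$, then $(1-p_n)^k\to0$. The test $\mathbf 1\{\|Y\|_\infty>T\}$ has level $o(1)$, so $b(\mu)\to0$.

If $x<1-\sqrt\gamma$, define $\bar L\le L_\mu(\varepsilon)$ by multiplying each factor $e^{-\mu^2/2}\cosh(\mu\varepsilon_j)$ in (2) by $\mathbf 1\{|\varepsilon_j|\le T\}$. Then $\mathrm E[\bar L]=(1-p_n)^k\to1$. The second moment $\nu$ of a truncated factor satisfies

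$$\nu\le n^{2x^2}\quad(x<1/2),\qquad \nu\le e^{-\mu^2+(2\mu-T)T}\,\mathrm E[e^{T|\varepsilon_1|}]\le2n^{1-2(1-x)^2}\quad(x\ge1/2).$$

In both cases, (5) gives $\mathrm E[\bar L^2]\le\exp(k^2\nu/n)\to1$. Thus $\mathrm E|L_\mu(\varepsilon)-1|\to0$ and $b(\mu)\to1-\alpha>\delta$. The monotonicity of $b$ completes the proof. □

## 5. Proof of Proposition 2

We show that moving two unequal coordinates towards each other, at constant norm, increases $\beta$. The derivative is an expected integral along a random planar curve. We bound its positive part below by a fixed power of $1/n$. Each negative contribution is either absorbed by the positive part or can be made smaller than any given power of $1/n$.

### 5.1. Reduction of the problem

Suppose that the proposition fails along a subsequence. Since $\beta=\delta$ at the flat points of $\mathcal S$, the maximum of $\beta$ over the compact set $\{f\in\mathcal S:\lambda\|f\|_\infty\le w\}$ is at least $\delta$ and is attained at a non-flat point. In particular $k\ge2$.

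By symmetry, we may take this point to be non-negative and supported in $\{1,\dots,k\}$, with its first coordinate the largest and its second the smallest of these $k$ coordinates. The first is then larger than $\lambda$ and the second is smaller than $\lambda$.

A small rotation of these two coordinates towards the diagonal stays in the compact set. The mean value theorem therefore provides a nearby $f\in\mathcal S$ such that

$$0<f_2<\lambda<f_1\le w/\lambda,\qquad\|f\|_\infty\le f_1+1,\qquad\beta(f)\ge\delta/2,\tag{9}$$

and

$$D:=f_1\partial_2\beta(f)-f_2\partial_1\beta(f)\le0.$$

We shall prove that (6) and (9) imply $D>0$. Write $a=(f_1,f_2)$ and $Y'=(Y_3,\dots,Y_n)$.

### 5.2. A Gaussian kernel on a wedge

Let $W=\{y\in\mathbb R^2:y_1>y_2>0\}$ and $V(y)=y_1y_2(y_1^2-y_2^2)$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^2$. Summing over the eight symmetries $O$ of the square, we have

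$$\sum_O\det(O)\,\varphi(Oy-a)=\varphi(y-a)\,\Pi(y),\tag{10}$$

where

$$\Pi(y)=4e^{-\langle a,y\rangle}\big[\sinh(a_1y_1)\sinh(a_2y_2)-\sinh(a_1y_2)\sinh(a_2y_1)\big].$$

**Lemma 5.** *For $y\in W$,*

$$\frac{V(a)V(y)}{12(1+\|a\|\|y\|)^4}\le\Pi(y)\le V(a)V(y).$$

*Moreover, $\Pi(y')\ge\Pi(y)/16$ whenever $2y'-y\in\overline W$.*

**Proof.** By the reflection principle (see Grabiner 1999), (10) is the density at time $1$ of planar Brownian motion started at $a$ and killed on leaving $W$. So $\Pi(y)$ is the probability that a Brownian bridge from $a$ to $y$ stays in $W$. Since $W$ is a convex cone, adding a linear drift to the bridge shows that

$$\Pi(y')\ge\Pi(y)\qquad\text{if }y'-y\in\overline W.\tag{11}$$

Write $a_\pm=a_1\pm a_2$ and $\xi_\pm=\xi_1\pm\xi_2$. The bracket defining $\Pi(y)$ is $a_1a_2$ times the integral, over $0<\xi_2<y_2<\xi_1<y_1$, of

$$\cosh(a_1\xi_1)\cosh(a_2\xi_2)-\cosh(a_1\xi_2)\cosh(a_2\xi_1)=\sinh\frac{a_+\xi_+}2\sinh\frac{a_-\xi_-}2+\sinh\frac{a_-\xi_+}2\sinh\frac{a_+\xi_-}2.$$

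In each product on the right, the two arguments are positive and their sum is at most $\langle a,y\rangle$. Replace $y$ by $ry$, rescale $\xi$, and use $\sinh(rx)=\frac r2\int_{-x}^xe^{rs}\,ds$. This writes the bracket at $ry$ as $r^4\int e^{rs}\,\nu(ds)$, where $\nu$ is a positive measure on $[-\langle a,y\rangle,\langle a,y\rangle]$ that does not depend on $r$. Letting $r\to0$ shows that its mass is $V(a)V(y)/6$. Therefore

$$\Pi(ry)=\tfrac23\,r^4\,V(a)V(y)\,\mathrm E[e^{-r\Xi}],\qquad r>0,$$

for a random variable $\Xi$ with values in $[0,2\langle a,y\rangle]$.

Taking $r=1$ gives the upper bound. Combined with (11), the choice $r=1/(1+\|a\|\|y\|)$ gives the lower bound, and $r=1/2$ gives the last claim. □

### 5.3. The derivative as a boundary integral

Let $e_i$ now denote the $i$th elementary symmetric polynomial of $(\cosh(\lambda Y_j))_{j\ge3}$, and put $z=e_{k-2}/e_{k-1}$. With $m$ and $j$ ranging in $\{3,\dots,n\}$, we have

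$$(k-1)e_{k-1}=\sum_{|m|=k-2}\Big(\prod_{i\in m}\cosh(\lambda Y_i)\Big)\sum_{j\notin m}\cosh(\lambda Y_j).\tag{12}$$

Together with (6), this gives

$$0<z\le\frac k{n-k}<\frac12.\tag{13}$$

For $y\in\mathbb R^2$, set $x_i=\lambda y_i$ and $c_i=\cosh x_i$. Given $Y'$, the function $L(y,Y')$ is proportional to $e_k+e_{k-1}(c_1+c_2)+e_{k-2}c_1c_2$, and hence to

$$(1+zc_1)(1+zc_2)-\omega,\qquad\omega=1-e_ke_{k-2}/e_{k-1}^2.\tag{14}$$

By Newton's inequality, $0\le\omega\le1$.

Let $R=\{y\in\mathbb R^2:\ell(y,Y')\le\tau\}$. If $\ell(0,0,Y')\ge\tau$, then $R$ is a null set and we put $s_0=0$. Otherwise $R$ is a compact convex set with smooth boundary, and $\partial R\cap W$ is a curve

$$y(s)=(g(s),s),\qquad 0<s<s_0,$$

with $g(s_0)=s_0$. From now on, $x_i$ and $c_i$ refer to the point $y(s)$. By (14),

$$-g'(s)=\frac{\sinh x_2}{1+zc_2}\Big/\frac{\sinh x_1}{1+zc_1}\in\,]0,1[,\tag{15}$$

because $\sinh x/(1+z\cosh x)$ is increasing. Define

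$$J(s)=s+g(s)g'(s),\qquad p(s)=\varphi(y(s)-a)\,\Pi(y(s)).$$

Note that $s-g(s)\le J(s)\le s$.

We have

$$(a_1\partial_{a_2}-a_2\partial_{a_1})\varphi(y-a)=\operatorname{div}_y\big[(y_2,-y_1)\varphi(y-a)\big].$$

Apply the divergence theorem on $R$. Along the curve $y(s)$, the flux element of the field $(y_2,-y_1)$ is $J(s)\,ds$. Along its image under a symmetry $O$, it is $\det(O)J(s)\,ds$. Using (10) and integrating over $Y'$, we obtain

$$D=\mathrm E_f\int_0^{s_0}J(s)p(s)\,ds.\tag{16}$$

Differentiation under the expectation is allowed because the gradient in $a$ of $\int_R\varphi(y-a)\,dy$ is bounded uniformly in $R$.

*An upper bound.* Put $d(s)=\|y(s)-a\|$. Lemma 5 and the bound $|J(s)|\le\|y(s)\|$ give

$$|J|\,p\le V(a)(1+\rho)^5(1+d)^5e^{-d^2/2}.$$

Since $\rho=O(n^{1/4})$ and $d(s)\ge|s-f_2|$, it follows that for every $Y'$ and $r\ge0$,

$$\int_{\{d(s)\ge r\}}|J|\,p\,ds\le V(a)\,n^2e^{-r^2/8}.\tag{17}$$

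*A lower bound.* Let $S(x)=\sinh(x)/x$ and

$$\Lambda(x)=(\ln S)'(x)=\coth x-\frac1x=\sum_{j\ge1}\frac{2x}{x^2+\pi^2j^2}.$$

The function $\Lambda$ increases from $0$ to $1$, and $\Lambda(x)/x$ decreases. Hence $\Lambda(x)\ge\Lambda(1)(x\wedge1)\ge(x\wedge1)/4$, and $(x\coth x)'=\Lambda+x\Lambda'\le2\Lambda$. So $I=\ln(S(x_1)/S(x_2))$ satisfies

$$\tfrac14(x_1-x_2)(x_2\wedge1)\le I\le x_1-x_2$$

and

$$x_1\coth x_1-x_2\coth x_2\le2I\le2(1+I)(1-e^{-I}).$$

Substituting (15) into the definition of $J$, we find

$$\begin{aligned}J(s)&=\frac s{1+zc_2}\Big[1-e^{-I}-zS(x_2)(x_1\coth x_1-x_2\coth x_2)\Big]\\&\ge\frac{s(1-e^{-I})}{1+zc_2}\Big[1-2zS(x_2)(1+x_1-x_2)\Big].\end{aligned}$$

Fix $\eta>0$ such that the upper limit in (6) is smaller than $1-\eta$. Call $s$ *regular* if

$$zc_2\le1\qquad\text{and}\qquad2zS(x_2)(1+x_1-x_2)\le1-\eta.$$

At a regular point,

$$J(s)\ge\frac{\eta s}2\Big(1-\exp\big[-\tfrac14(x_1-x_2)(x_2\wedge1)\big]\Big)>0.\tag{18}$$

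### 5.4. The curve passes close to the signal

Consider the random set

$$G=\big\{s\in\,]0,s_0[\ :\ s\ge n^{-55},\ g(s)-s\ge n^{-55},\ d(s)\le20\sqrt{\ln n}\big\},$$

and let $|G|$ be its length. By Lemma 5, (18) and Lemma 1, there is an absolute constant $K$ such that

$$p\ge V(a)n^{-K}\ \text{ on }G,\qquad J\ge n^{-K}\ \text{ at the regular points of }G.\tag{19}$$

**Lemma 6.** *We have $\mathrm E_f|G|\ge n^{-55}$.*

**Proof.** The function $F(x)=P_f[\ell(Y)\le x]$ is log-concave. By (3) and (9), $\delta/2\le F(\tau)\le1-\alpha$. Also $F(\tau+n)\to1$, because $\ell(Y)\le\rho\|Y\|$ and $\mathrm E_f[\rho\|Y\|]=O(n^{3/4})$. The slopes of $\ln F$ to the left of $\tau$ are thus at least $c/n$, and

$$P_f[\tau-n^{-53}<\ell(Y)\le\tau]\ge cn^{-54}.$$

Let $U_1=|Y_1|\vee|Y_2|$ and $U_2=|Y_1|\wedge|Y_2|$. We have $P_f[U_2\wedge(U_1-U_2)<n^{-55}]\le Cn^{-55}$ and $P[\|\varepsilon\|_\infty>12\sqrt{\ln n}]\le2n^{-71}$. So, with probability at least $cn^{-54}$,

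$$\tau-n^{-53}<\ell(U_1,U_2,Y')\le\tau,\qquad U_2\wedge(U_1-U_2)\ge n^{-55},\qquad\|\varepsilon\|_\infty\le12\sqrt{\ln n}.\tag{20}$$

Assume (20). By (9), $|Y_j|\le U_1+25\sqrt{\ln n}$ for all $j$. Since $\lambda\le2\sqrt{\ln n}$, this gives

$$\sum_j\cosh(\lambda Y_j)\le n^{51}\cosh(\lambda U_1).$$

The $k$th elementary symmetric polynomial of positive numbers is at most the $(k-1)$th times their sum. Applying this to the other $n-1$ coordinates, we see that the terms of (2) containing the coordinate $U_1$ make up at least a fraction $n^{-51}$ of $L$.

Replacing $U_1$ by $U_1+1$ multiplies these terms by at least $\cosh\lambda\ge1+u^2/(2n)$. It therefore increases $\ell$ by more than $n^{-53}$. Thus $(U_1,U_2)\in R$ and $(U_1+1,U_2)\notin R$, which means that $U_2<s_0$ and $U_1\le g(U_2)<U_1+1$. Since $|U_i-f_i|\le12\sqrt{\ln n}$ for $i=1,2$, we conclude that $U_2\in G$.

Finally, $U_2$ is independent of $Y'$ and has a density bounded by $2$. Hence

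$$cn^{-54}\le P_f[U_2\in G]\le2\,\mathrm E_f|G|.\qquad\square$$

### 5.5. Control of the negative part

**Lemma 7.** *Fix $M\ge20$. For $n$ large enough, there is an event $\Omega$, depending only on $Y'$, such that $P_f(\Omega^c)\le n^{-M}$ and, on $\Omega$,*

$$\int_0^{s_0}Jp\,ds\ge V(a)\Big(\tfrac12n^{-2K}|G|-n^{2-M}\Big).\tag{21}$$

**Proof.** In this proof, $c$ and $C$ may depend on $M$. Call $s$ *near* if $d(s)\le M\sqrt{\ln n}$. If every near point is regular, then (21) follows from (17)–(19).

Suppose first that $k>n^{3/4}$. Then $\lambda=O(n^{-1/8})$. By (9), $x_2=o(1)$ and $x_1\le w+o(1)$, uniformly over near points. These points are regular by (6) and (13), and we take $\Omega$ to be the whole space.

From now on, suppose that $k\le n^{3/4}$. Define $x_*>0$ by $z\cosh x_*=1$, and put $s_*=x_*/\lambda$. By (13), $x_*\ge(\ln n)/5$.

*Step 1: the event $\Omega$.* Let $v=C_M\sqrt{\ln n}$, with $C_M$ a large constant, and set

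$$\Omega=\{\ell(0,0,Y')\ge\tau-v\}\cap\{s_*\ge h-1\}.$$

Each $|Y_j|$ is stochastically at least as large under $P_f$ as under $P_0$. Also, $\ell(Y)\le\ell(0,0,Y')+2\lambda$ on the event $\{|Y_1|\vee|Y_2|\le1\}$, which is independent of $Y'$ and has $P_0$-probability larger than $1/3$. Lemma 1 therefore gives

$$P_f[\ell(0,0,Y')<\tau-v]\le3\Phi\big(q_\alpha-c(v-2\lambda)\big)\le n^{-M}/2$$

for $C_M$ large enough.

By (12), $s_*\ge h-1$ as soon as at least $2k$ of $|Y_3|,\dots,|Y_n|$ exceed $h-1$. The number of exceedances dominates a binomial variable with mean

$$N=(n-2)\Phi(1-h)\ge cke^h/h.$$

As $h\ge\sqrt{(\ln n)/2}$, we have $N/(k\ln n)\to\infty$. By Chernoff's bound, the probability of fewer than $2k$ exceedances is at most $e^{-N/8}\le n^{-M}/2$. Thus $P_f(\Omega^c)\le n^{-M}$. We now work on $\Omega$.

*Step 2: all points $s\le s_*$ are regular.* By (14), at every point of the curve,

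$$e^v\ge\frac{L(y(s),Y')}{L(0,0,Y')}\ge\frac{zc_1}4\ge\frac{e^{x_1-x_*}}8.$$

Hence

$$x_1\le x_*+v+3.\tag{22}$$

Let $s\le s_*$, so that $zc_2\le1$, and put $r=x_*-x_2\ge0$. We have $z\le2e^{-x_*}$, $S(x)\le Ce^x/(1+x)$ and $1+x_*\le(1+x_2)(1+r)$. Therefore

$$2zS(x_2)(1+x_1-x_2)\le C\,\frac{(1+r)(4+v+r)e^{-r}}{1+x_*}\le\frac C{\sqrt{\ln n}},$$

and $s$ is regular.

*Step 3: the points $s>s_*$.* If none of these is near, then (21) is proved. Otherwise $s_*\le f_2+M\sqrt{\ln n}\le C\sqrt{\ln n}$, and so $\lambda=x_*/s_*\ge c\sqrt{\ln n}$. By (22), for all $s\in\,]0,s_0[$,

$$s_*<s_0\le g(s)\le s_*+C.\tag{23}$$

In particular, the interval $]s_*,s_0[$ has length at most $C$, and $J\ge-C$ on it. By the definition of $\Omega$ and Lemma 1(b), we also have

$$s_*\ge c\sqrt{\ln n},\qquad s_*\ge\lambda-C\ge f_2-C.\tag{24}$$

Take $s\in\,]s_*,s_0[$ and $s'\in[s_*-2,s_*-1]$. By (18), (23) and (24),

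$$J(s')\ge c\sqrt{\ln n}.$$

We next compare $p(s')$ with $p(s)$. Put $\Delta_1=g(s')-g(s)$ and $\Delta_2=s-s'$. By (15) and (23), $0\le\Delta_1\le\Delta_2\le C$. Using $f_1>f_2$, (23) and (24), we get

$$d(s')^2-d(s)^2=2\Delta_1\big[(g(s)-s)-(f_1-f_2)\big]-2(\Delta_2-\Delta_1)(s-f_2)+\Delta_1^2+\Delta_2^2\le C.$$

Moreover, $2s'\ge s$ and $g(s')-s'\ge g(s)-s$, so $2y(s')-y(s)\in\overline W$. With Lemma 5, these two facts give $p(s')\ge c\,p(s)$.

Since $J>0$ on $]0,s_*]$, integration over $s'$ yields

$$\int_0^{s_*}Jp\,ds\ge c\sqrt{\ln n}\,\sup_{s_*<s<s_0}p(s)\ge2\int_{s_*}^{s_0}(1-J)\,p\,ds$$

for $n$ large enough. Consequently, by (19),

$$\int_0^{s_0}Jp\,ds\ge\frac12\int_0^{s_*}Jp\,ds+\int_{s_*}^{s_0}p\,ds\ge\frac12V(a)\,n^{-2K}|G|.\qquad\square$$

### 5.6. Conclusion of the proof

In (16), use Lemma 7 on $\Omega$, and (17) with $r=0$ on $\Omega^c$. Since $|G|\le40\sqrt{\ln n}$, Lemma 6 gives

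$$\frac D{V(a)}\ge\frac12n^{-2K}\Big(n^{-55}-40\sqrt{\ln n}\;n^{-M}\Big)-2n^{2-M}.$$

The constant $K$ does not depend on $M$. For $M=2K+60$, the right-hand side is positive when $n$ is large. Since $V(a)>0$, this contradicts $D\le0$ and proves Proposition 2. □

## References

Abdalla, P., Paouris, G. and Vershynin, R. (2026) On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Baraud, Y. (2002) Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, **8**, 577–606.

Collier, O., Comminges, L. and Tsybakov, A.B. (2017) Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, **45**, 923–958.

Donoho, D. and Jin, J. (2004) Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, **32**, 962–994.

Ehrhard, A. (1983) Symétrisation dans l'espace de Gauss. *Math. Scand.*, **53**, 281–301.

Grabiner, D.J. (1999) Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. *Ann. Inst. H. Poincaré Probab. Statist.*, **35**, 177–204.

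Hall, R.L., Kanter, M. and Perlman, M.D. (1980) Inequalities for the probability content of a rotated square and related convolutions. *Ann. Probab.*, **8**, 802–813.

Ingster, Yu.I. (1997) Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, **6**, 47–69.

Ingster, Yu.I. and Suslina, I.A. (2002) On detection of a signal of known shape in multi-channel system. *Zap. Nauchn. Sem. POMI*, **294**, 88–112.

Ingster, Yu.I. and Suslina, I.A. (2003) *Nonparametric Goodness-of-Fit Testing under Gaussian Models*, Lecture Notes in Statist. 169. New York: Springer-Verlag.

Kim, I. (2026) High-confidence minimax testing with prescribed errors. arXiv:2606.31593.

Mukherjee, R. and Sen, S. (2020) On minimax exponents of sparse testing. arXiv:2003.00570.

Paouris, G. and Valettas, P. (2018) A Gaussian small deviation inequality for convex functions. *Ann. Probab.*, **46**, 1441–1454.

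Pinelis, I. (2014) Schur²-concavity properties of Gaussian measures, with applications to hypotheses testing. *J. Multivariate Anal.*, **124**, 384–397.

Prékopa, A. (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, **34**, 335–343.
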